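# Safe Score Adjustment: The Exact Price of Improving Every Proper Scoring Rule with Every Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring classifier often serves users whose costs are unknown, and each of them judges it by a different proper scoring rule. Score adjustment is guaranteed not to increase loss, but only for one chosen rule and only if the class distribution is known exactly. We remove both conditions. We call a learner *safe* if, whatever it has seen before, one more labelled instance does not increase its expected loss for any proper scoring rule or any data distribution. We construct safe randomised learners for any number of classes and determine how fast they can learn the class distribution. With two classes the optimal excess Brier score after $n$ labels has order $(\log\log n)/n$. With three or more classes, a non-increasing rate $r_n$ is attainable if and only if $\sum_n 1/(n^2r_n)<\infty$. Applied locally, safe adjustment starts arbitrarily close to any given model and removes its adjustment, calibration and grouping losses. For Hölder posteriors it does so at the minimax rate, up to logarithmic factors.

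## 1 Introduction

Class probability estimates can be turned into decisions after the costs have become known. Each user who does so experiences the classifier through a proper scoring rule. A provider who updates the classifier would therefore like the update to be good for all such rules at once.

Kull and Flach [9] decomposed the loss of a classifier into adjustment loss, post-adjustment calibration loss, grouping loss and irreducible loss. They showed that the first term can be removed with a guarantee: matching the mean score to the class distribution cannot increase the loss. This guarantee has two limitations. First, the procedure must fit the rule. In their example, additive adjustment increases log-loss for one model and multiplicative adjustment increases Brier score for another. Second, the class distribution must be exact. They point out that estimation error could cancel the gain, and leave this for future work.

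We ask whether the guarantee can hold for all rules and for learning from finite data. We ask this in its most local form. Given the current model, *one* new labelled instance should not increase *any* proper loss in expectation, whichever distribution it comes from. We call such learning safe. Safety requires more than a decreasing learning curve, which is an average over training sets. It protects the users of the model that is actually deployed, even if that model was trained on unrepresentative or outdated data.

We show that safe learning is possible if scores are randomised, and our main theorem determines its price. Without safety, the class distribution can be learned with excess Brier score $1/n$. With two classes, safety costs a factor $\log\log n$. With three or more classes it costs slightly more than $\log n$, and a convergence test describes the attainable rates exactly. The lower bounds apply to all safe learners. We then extend the guarantee from adjustment to every reducible term of the decomposition.

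Section 2 defines safety, and Section 3 introduces safe adjustment procedures. Section 4 states the main theorem, and Section 5 turns to calibration and grouping loss. Related work and conclusions follow in Sections 6 and 7. The theorems are proved in the Appendix.

## 2 Proper Scoring Rules and Safety

### 2.1 Scoring Rules

There are $k\ge2$ classes, and a label is one of the unit vectors $e_1,\dots,e_k$. Let $\Delta$ be the set of probability vectors. A vector is *positive* if all its entries are. We write $|v|$ for the sum of the entries of $v$, and $\|v\|$ and $\|v\|_1$ for its Euclidean and $\ell_1$ norms.

A scoring rule is a measurable function $\phi(p,y)\in[0,\infty]$ that is finite for positive $p\in\Delta$. Put $\mathsf s(p,q)=\sum_jq_j\phi(p,e_j)$, with $0\cdot\infty=0$. The rule is *proper* if $\mathsf s(q,q)\le\mathsf s(p,q)$ for all $p,q\in\Delta$. Examples are Brier score $\|p-y\|^2$, log-loss $-\log(p\cdot y)$, and the cost of acting optimally on $p$ under any non-negative cost matrix.

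Moving a score straight towards the truth is harmless for every proper rule (cf. [12]):
$$\mathsf s(p',q)\le\mathsf s(p,q)\quad\text{for }p'=(1-a)p+aq,\quad 0\le a\le1,\quad p\text{ positive}.\tag{1}$$
To see this for $0<a<1$, expand $\mathsf s(p',p')\le\mathsf s(p,p')$ in the second argument and use $\mathsf s(p,p)\le\mathsf s(p',p)$.

### 2.2 Safe Learners

A *randomised classifier* $\rho$ assigns a distribution over $\Delta$ to each instance. For a labelled instance $(X,Y)\sim P$ it draws a score $A$ from $\rho(X)$, and its loss is $L_{P,\phi}(\rho)=\mathbb E[\phi(A,Y)]$. A *learner* maps each finite sequence $H$ of labelled instances, called a history, to a randomised classifier $\rho_H$.

**Definition 1.** *A learner is* safe *if for every history $H$, every distribution $P$ and every proper scoring rule $\phi$,*
$$\mathbb E_{(X,Y)\sim P}\big[L_{P,\phi}(\rho_{H,(X,Y)})\big]\le L_{P,\phi}(\rho_H).$$

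The history need not come from $P$, so the guarantee survives any change of context. If the data are i.i.d. and the initial loss is finite, then the successive losses $L_0,L_1,\dots$ form a supermartingale. In particular, the expected learning curve of every proper rule is non-increasing.

Randomisation cannot be avoided. If the current model always outputs the same positive vector $p$, then it is the unique Brier-optimal model when labels are drawn from $p$. No label can then be allowed to change it.

*Example 1.* Take two classes and no features, and let the current score $x$ of class 1 be uniform on $[0,1]$. Let $q$ be the true probability of class 1. Posterior sampling changes the density to $2x$ after class 1 and to $2(1-x)$ after class 2. Table 1 shows that this is not safe.

Use instead the densities $4x-3x^2$ and $1+2x-3x^2$. Averaged over the label, the distribution function becomes $x+(x-q)x(1-x)$. Every quantile has moved towards $q$ without passing it, whatever $q$ is. By (1), this update is safe.

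**Table 1.** Change in expected loss in Example 1 when $q=0.6$. In the last column a false positive costs 0.8 and a false negative costs 0.2.

| Update | Brier score | Log-loss | Cost-sensitive loss |
|---|---|---|---|
| Posterior sampling | −0.0133 | −0.0200 | +0.0064 |
| Safe update | −0.0400 | −0.0933 | −0.0064 |

## 3 Safe Adjustment

In this section and the next there are no features, so the learner only has to adjust its scores to the class distribution. The difficulty is to repeat a step like that of Example 1 indefinitely, quickly, and for any number of classes.

### 3.1 A Sufficient Condition for Safety

We obtain scores by normalising random pseudo-counts. Fix a vector $h$ with all entries at least 1. For $g\in\mathbb R_+^k$ write $\bar g=(h+g)/|h+g|$. Adding a positive multiple of $q$ to $g$ moves $\bar g$ straight towards $q$. The next theorem achieves this effect without knowing $q$.

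**Theorem 1 (Common flow).** *Let $\omega,\omega'_1,\dots,\omega'_k$ be absolutely continuous distributions on $\mathbb R_+^k$. Suppose that one finite non-negative measure $\Psi$ satisfies*
$$\int F\,d\omega'_j-\int F\,d\omega=\int\partial_jF\,d\Psi\qquad(j=1,\dots,k)\tag{2}$$
*for all bounded $C^1$ functions $F$ with bounded gradient. Then for every $q\in\Delta$ and every proper scoring rule,*
$$\sum_jq_j\int\mathsf s(\bar g,q)\,d\omega'_j\le\int\mathsf s(\bar g,q)\,d\omega .$$

### 3.2 A Procedure for Any Number of Classes

Let $W$ be uniform on $\{w\in\mathbb R_+^k:|w|\le1\}$, and suppose that the pseudo-counts contain an independent noise term $-\eta W$. On observing class $j$, *delete the $j$-th coordinate of this noise*. This step satisfies (2), as shown in Lemma 1 of the Appendix.

We therefore put one centred noise term for each future label into the initial model. Their sum is finite if $\sum_t\eta_t^2<\infty$, and the labels eventually outweigh it if $\sum_t\eta_t=\infty$. However, the sum is unbounded and can produce negative scores, and clipping them would violate (2). The Appendix repairs this exactly, by truncating the noise and paying for the truncation from a sequence of small reserves of probability mass.

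**Theorem 2 (Safe adjustment).** *For every $k\ge2$ there are a constant $K$, weights $b_t$ with $1/K\le b_t\sqrt t\,\log^4(t+1)\le K$, and a distribution $\omega_n$ on $\mathbb R_+^k$ for every label sequence $y_1,\dots,y_n$, with the following properties. For every $h$ as above, the learner that outputs $\bar G$ with $G\sim\omega_n$ is safe. For every label sequence,*
$$\mathbb E\Big\|G-\sum_{t\le n}b_ty_t\Big\|_1^2\le K .$$

Thus a safe learner can follow a weighted average of the labels. We repeatedly use the elementary bound
$$\big\|v/|v|-q\big\|_1\le2\|v-Tq\|_1/T\qquad(v\text{ positive},\ q\in\Delta,\ T>0),\tag{3}$$
which follows by comparing both $v/|v|$ and $q$ with $v/T$.

## 4 The Price of Safety

Let the labels be i.i.d. with class distribution $\pi$, and let $A_n$ be the score drawn after $n$ labels. Define
$$AL_n(\pi)=\mathbb E\|A_n-\pi\|^2 .$$
This is the expected excess Brier score. In the terminology of [9], it is the expected adjustment loss of the constant classifier $A_n$. Empirical class frequencies achieve $AL_n(\pi)\le1/n$, but they are not safe.

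**Definition 2.** *A positive sequence $r_n$ is* attainable *if some safe learner has $AL_n(\pi)=O(r_n)$ for every positive $\pi\in\Delta$. The implied constant may depend on $\pi$.*

**Theorem 3 (The price of safety).**

*(a) For $k=2$, the rate $(\log\log n)/n$ is attainable, and no rate $o((\log\log n)/n)$ is attainable.*

*(b) For $k\ge3$, a non-increasing sequence $r_n$ is attainable if and only if*
$$\sum_{n\ge1}\frac1{n^2r_n}<\infty .$$
*Moreover, every safe learner satisfies $\sum_n1/(n^2AL_n(\pi))<\infty$ at every positive $\pi$, unless its initial score equals $\pi$ almost surely.*

For example, with three or more classes the rate $(\log n)(\log\log n)^2/n$ is attainable, whereas $(\log n)(\log\log n)/n$ is not.

The difference between (a) and (b) is geometric. Safety forces the mean *direction* from $\pi$ to the score to be a bounded martingale, so its total variance over time is finite. When $k\ge3$, any progress towards $\pi$ also makes this direction fluctuate, and so uses up some of that variance. When $k=2$ there are only two directions, and a score can approach $\pi$ without changing sides.

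## 5 From Adjustment to Calibration and Grouping Loss

Let $S=f(X)$ be the scores of a given classifier. Its calibrated scores are $C=\mathbb E[Y\mid S]$, and the true posteriors are $Q=\mathbb E[Y\mid X]$. In the decomposition $L=AL+PCL+GL+IL$ of [9], replacing $S$ by $C$ removes the first two terms, and replacing it by $Q$ removes the first three.

Let $\mathcal P_0,\mathcal P_1,\dots$ be successively finer finite measurable partitions of the instance space. Assume that $S$ is measurable with respect to the $\sigma$-field $\mathcal G$ that they generate, and put $V=\mathbb E[Y\mid\mathcal G]$. Dyadic partitions of the scores give $V=C$. Partitions generating all measurable sets give $V=Q$; these exist, for instance, in every separable metric space.

Our learner runs safe adjustment separately in each cell. It splits a cell once the cell has received enough labels, and the parts inherit its state.

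**Theorem 4 (Safe calibration and learning).** *For every such classifier and sequence of partitions, and every $\delta>0$, there is a safe learner with the following properties.*

*(a) Under every distribution, its initial Brier score and log-loss exceed those of $S$ by at most $\delta$.*

*(b) For i.i.d. data from any distribution, $L_n\to\mathbb E[\phi(V,Y)]$ almost surely and in mean, for log-loss and for every bounded proper rule.*

*(c) Suppose that the instances lie in $[0,1]^D$, that $\mathcal P_m$ consists of the dyadic cubes of side $2^{-m}$, and that $\beta\in(0,1]$ is given. Then the learner can be chosen so that, for every $\beta$-Hölder $Q$ and every distribution of $X$,*
$$\mathbb E\|A_n-Q\|^2=O\big(n^{-2\beta/(2\beta+D)}\log^8n\big).$$

The exponent in (c) is minimax optimal even without safety [17]. Treating the score vector as the instance gives the corresponding rate for calibration, with $D=k-1$. Some initial perturbation, as in (a), is necessary by Section 2.2.

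## 6 Related Work

Heiser, Allikivi and Kull [6] extended adjustment to general proper scoring rules. Their procedure still depends on the rule, and its guarantee still assumes the exact class distribution. The preprint [16] describes harmless replacement of one forecast by another in terms of calibration and Blackwell dominance.

The closest line of work concerns monotone learning curves. Pestov [13] constructed a universally consistent binary classifier with non-increasing expected error rate. Bousquet *et al.* [2] made any multi-class learner monotone for error rate. The idea of inserting noise and withdrawing it as data arrive appears in their work. Mhammedi [11] studied high-probability monotonicity for a given bounded loss, and Sellke and Yin [14] proved log-loss monotonicity in well-specified parametric models. These results concern one loss at a time under i.i.d. sampling. Safety concerns all proper losses after every history. Unlike [2], we do not convert an arbitrary learner.

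For a fixed finite set of actions, improvement in conditional expectation in every environment is known as *absolute expediency* [10,1]. Definition 1 asks one probability forecast to deliver such improvement, in the weak sense, for all decision problems.

U-calibration [8] uses perturbed label counts to obtain small regret for all bounded proper rules. A regret bound allows individual updates to be harmful. Frongillo *et al.* [5] discuss the difficulty of keeping perturbed forecasts inside the simplex in that setting.

Our two-class procedure uses the randomised probability transform of Stevens [15], and our two-class lower bound is in the spirit of Farrell's bound for sequential tests [4]. Splitting cells according to their counts is familiar from online trees [3].

## 7 Conclusions

The guarantee that motivates score adjustment can hold for all proper scoring rules at once, one label at a time, and all the way down to the irreducible loss. For learning the class distribution, its price is a factor $\log\log n$ with two classes and is given by a convergence test with more classes.

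The guarantee is in expectation over the new instance and the randomised score. We have not optimised the dependence on $k$ or the logarithmic factor in Theorem 4, and we make no claim of computational efficiency. It also remains open whether the rates in Theorem 3(b) can be attained uniformly up to the boundary of the simplex.

## Appendix: Proofs of the Theorems

*Block $\ell$* is the set of times $2^\ell\le t<2^{\ell+1}$, for $\ell\ge0$. The letter $K$ denotes constants that depend only on $k$ and may change from line to line.

We use Hoeffding's inequalities [7]. If $T$ is a sum of independent variables whose ranges have squared lengths adding up to at most $v$, then
$$\mathbb Ee^{\theta(T-\mathbb ET)}\le e^{\theta^2v/8},\qquad\mathbb P(T-\mathbb ET\le-x)\le e^{-2x^2/v}\quad(x\ge0).$$
Both extend to series with $v<\infty$, by Fatou's lemma and Markov's inequality.

**Proof of Theorem 1:** Fix $B>0$. Define $u(g)=\min(\mathsf s(\bar g,q),B)$ when $h+g$ is positive, and $u(g)=B$ elsewhere in $\mathbb R^k$. By (1), $u(g+aq)\le u(g)$ for all $a\ge0$. Every mollification $F$ of $u$ inherits this property, so $q\cdot\nabla F\le0$. By (2),
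$$\sum_jq_j\int F\,d\omega'_j-\int F\,d\omega=\int q\cdot\nabla F\,d\Psi\le0 .$$
The mollifications converge to $u$ boundedly and almost everywhere. By absolute continuity, the same inequality holds for $u$. Finally let $B\to\infty$. □

**Lemma 1.** *Let $W$ be uniform on $\{w\in\mathbb R_+^k:|w|\le1\}$. For every $C^1$ function $F$, vector $z$ and $\eta>0$,*
$$\mathbb EF(z-\eta W+\eta W_je_j)-\mathbb EF(z-\eta W)=\eta\,\mathbb E\big[(1-|W|)\,\partial_jF(z-\eta W)\big].$$

*Proof.* Given the other coordinates, $W_j$ is uniform on $[0,b]$, where $b-W_j=1-|W|$. Let $\psi(w)$ be the value of $F(z-\eta W)$ when $W_j=w$, so that $\psi'=-\eta\,\partial_jF$. Integration by parts gives $\psi(0)-\frac1b\int_0^b\psi=-\frac1b\int_0^b(b-w)\psi'(w)\,dw$. □

### The Construction for Theorems 2 and 3(b)

The input is a positive sequence $\tau_\ell$ with $\sum_\ell\tau_\ell^22^{-\ell}\le1$. Put $\eta_t=\tau_\ell2^{-\ell}$ for $t$ in block $\ell$, so that $\sum_t\eta_t^2\le1$. Let $\kappa\ge1$ be a large constant depending only on $k$, and set
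$$c_i=(i+1)^{-2},\qquad a_i=\frac{c_i}{\kappa(i+1)},\qquad\theta_i=2^{-i}\qquad(i\ge0).$$
The labels $y_1,y_2,\dots$ are fixed and arbitrary. We identify densities with measures and write $*$ for convolution.

*Components.* Take independent variables $V_i$, uniform on $[2c_i,3c_i]^k$, and independent copies $W_{i,t}$ of $W$. Define $Z_{i,n}=V_i+M_{i,n}$, where
$$M_{i,n}=a_i\sum_{t\ge2^i}\eta_t(\mathbb EW-W_{i,t})+a_i\sum_{2^i\le t\le n}\eta_t(W_{i,t}\cdot y_t)\,y_t .$$
The series converges almost surely and in $L^2$, and
$$\mathbb EM_{i,n}=\frac{a_i}{k+1}\sum_{2^i\le t\le n}\eta_ty_t.\tag{4}$$
After grouping terms by $t$, Hoeffding's inequalities apply with $v=a_i^2$ to each coordinate of $M_{i,n}$ and to $|M_{i,n}|$. In particular,
$$\mathbb Ee^{2\theta|M_{i,n}|}\le e^3\qquad\text{if }0\le\theta\le1\text{ and }n\theta\le1.\tag{5}$$

Let $f_{i,n}$ be the density of $Z_{i,n}$. For $t\ge2^i$, let $\Phi_{i,t}$ be the density of the measure
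$$E\mapsto a_i\eta_t\,\mathbb E\big[(1-|W_{i,t}|)\,1\{Z_{i,t-1}\in E\}\big].$$
It does not depend on $y_t$, and $0\le\Phi_{i,t}\le a_if_{i,t-1}$.

*Truncation.* Fix a smooth function $\vartheta$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $0\le\vartheta'\le2$. Put $\chi_i(z)=\prod_j\vartheta(z_j/c_i)$. If $y_t=e_j$, define the *leak* $\lambda_{i,t}=(\partial_j\chi_i)\Phi_{i,t}\ge0$. Lemma 1, applied to $F\chi_i$, gives
$$\int F\,\big(\chi_if_{i,t}-\chi_if_{i,t-1}-\lambda_{i,t}\big)=\int(\partial_jF)\,\chi_i\Phi_{i,t}\tag{6}$$
for every $F$ as in Theorem 1.

Let $\sigma_i=\int\chi_if_{i,0}$. We have $\chi_i(Z_{i,0})=1$ when all coordinates of $M_{i,0}$ are at least $-c_i$, so $\sigma_i\ge1-ke^{-2\kappa^2(i+1)^2}$. Take $\kappa$ large enough that $\prod_i\sigma_i\ge1/2$.

The distribution $\zeta_i=\chi_if_{i,0}/\sigma_i$ lives on $\mathbb R_+^k$ and has second moment at most $Kc_i^2$. Since $\sum_ic_i<\infty$, the convolution $\xi_m=\zeta_m*\zeta_{m+1}*\cdots$ exists. It is absolutely continuous and has second moment at most $K$.

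*Reserves.* Let $w_m=e^{-m^2}$ for $m\ge1$, and $w_0=1-\sum_{m\ge1}w_m>0$. Let $R_0$ be the mass $w_0$ at the origin. For $m\ge1$, let $R_m$ have density $w_m\theta_m^ke^{-\theta_m|z|}$ on $\mathbb R_+^k$.

*The state.* During block $\ell$ we hold fixed a set $I\subseteq\{0,\dots,\ell\}$ and measures $\gamma_i$ on $\mathbb R_+^k$ for $i\in I$. For $2^\ell-1\le n<2^{\ell+1}$, define
$$\omega_n=\Big(\sum_{i\in I}\gamma_i*(\chi_if_{i,n})+R_{\ell+1}-\Lambda_n\Big)*\xi_{\ell+1}+\sum_{m\ge\ell+2}R_m*\xi_m,\tag{7}$$
where $\Lambda_n=\sum_{t=2^\ell}^n\sum_{i\in I}\gamma_i*\lambda_{i,t}$ is the leak accumulated within the block. In block 0 take $I=\{0\}$ and $\gamma_0=R_0/\sigma_0$. Then $\omega_0=\sum_mR_m*\xi_m$ is a probability distribution.

At the end of block $\ell-1$, when $n=2^\ell-1$, let $R'=R_\ell-\Lambda_n$ be the unused reserve. We enter block $\ell$ in one of two ways.

- **Merge.** Set $\gamma_\ell=\big(R'+\sum_{i\in I}\gamma_i*(\chi_if_{i,n})\big)/\sigma_\ell$ and then $I=\{\ell\}$.
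- **Keep.** Replace each $\gamma_i$ by $\gamma_i*\zeta_\ell$, set $\gamma_\ell=R'/\sigma_\ell$, and add $\ell$ to $I$.

Keeping is allowed only if block $\ell-1$ is *balanced*, meaning that every coordinate of $\sum_t\eta_ty_t$ over that block is at least $\kappa(k+1)$. Since $\xi_\ell=\zeta_\ell*\xi_{\ell+1}$, neither operation changes $\omega_n$.

**Lemma 2.** *If $\kappa$ is large enough, then for every label sequence $\Lambda_n\le R_{\ell+1}$ throughout block $\ell$, and*
$$\Gamma_\ell:=\sum_{i\in I}\int e^{\theta_{\ell+1}|u|}\,d\gamma_i(u)\le K^{\ell+1}.$$
*Each $\omega_n$ is a probability distribution, and the resulting learner is safe.*

*Proof.* We use induction over blocks. In this proof the constants $K$ do not depend on $\kappa$.

By the induction hypothesis $0\le R'\le R_\ell$, so all $\gamma_i$ are non-negative. Put $\theta=\theta_{\ell+1}$. By (5), the integrals of $e^{\theta|z|}$ against $\zeta_\ell$ and $\chi_if_{i,2^\ell-1}$ are at most $K$. Its integral against $R_\ell$ is at most $2^k$. Either transition therefore gives $\Gamma_\ell\le K(\Gamma_{\ell-1}+1)$. As $\Gamma_0\le2$, the bound on $\Gamma_\ell$ follows.

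Let $i\in I$, let $t$ be in block $\ell$, and let $y_t=e_j$. Write $M=M_{i,t-1}$. Blocks $i,\dots,\ell-1$ are balanced, so (4) gives $\mathbb EM_j\ge a_i\kappa(\ell-i)$. Since $c_i=a_i\kappa(i+1)$,
$$\mathbb P(M_j\le-c_i)\le e^{-2\kappa^2(\ell+1)^2}.$$
The leak vanishes outside $\mathbb R_+^k$, and $\lambda_{i,t}(z)\le2f_{i,t-1}(z)1\{z_j\le c_i\}$. Also
$$f_{i,t-1}(z)=c_i^{-k}\,\mathbb P\big(z-M\in[2c_i,3c_i]^k\big).$$
When $z_j\le c_i$, this event implies $M_j\le-c_i$ and $|z|\le|M|+3k$. By Cauchy–Schwarz and (5),
$$e^{\theta|z|}\lambda_{i,t}(z)\le Kc_i^{-k}\,\mathbb E\big[e^{\theta|M|}1\{M_j\le-c_i\}\big]\le K(\ell+1)^{2k}e^{-\kappa^2(\ell+1)^2}.$$
Convolving with $\gamma_i$ and summing over $i$ and $t$ gives
$$e^{\theta|z|}\Lambda_n(z)\le2^\ell\,\Gamma_\ell\,K(\ell+1)^{2k}e^{-\kappa^2(\ell+1)^2}\le K^{\ell+1}e^{-\kappa^2(\ell+1)^2}.$$
For large $\kappa$ this is at most $e^{-(\ell+1)^2}2^{-k(\ell+1)}=w_{\ell+1}\theta^k$ for all $\ell\ge0$. Hence $\Lambda_n\le R_{\ell+1}$, which completes the induction.

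Thus $\omega_n$ is non-negative and absolutely continuous. By (6) and (7), the step from $\omega_{t-1}$ to $\omega_t$ satisfies (2) with
$$\Psi=\sum_{i\in I}\gamma_i*(\chi_i\Phi_{i,t})*\xi_{\ell+1}.$$
This measure is finite, non-negative and does not depend on $y_t$. Taking $F=1$ shows that total mass is preserved, and Theorem 1 gives safety. □

**Proof of Theorem 2:** Take $\tau_\ell=2^{\ell/2}/(2\ell+2)$ and always merge. For $t$ in block $\ell$ put $b_t=a_\ell\eta_t/(k+1)$, which has the stated order. Safety follows from Lemma 2.

Let $J$ take the value $m$ with probability $w_m$, and given $J$ let $U\sim R_J/w_J$, independently of the components. Put $n_i=\min(n,2^{i+1}-1)$. Unfold the merges in (7), and use $R'\le R_\ell$, $\chi_i\le1$ and $\prod_i\sigma_i\ge1/2$. This shows that $\omega_n$ is at most twice the distribution of
$$U+\sum_{i\ge J}Z_{i,n_i}.$$
We have $\sum_{i\ge0}\mathbb EM_{i,n_i}=\sum_{t\le n}b_ty_t$. The variables $Z_{i,n_i}-\mathbb EM_{i,n_i}$ have $L^2$ norms at most $Kc_i$, and these bounds are summable. Given $J$, both $U$ and the omitted sum $\sum_{i<J}\mathbb EM_{i,n_i}$ have $L^2$ norm at most $K2^J$. Since $\sum_mw_m4^m<\infty$, the claim follows. □

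**Proof of Theorem 3(b), sufficiency:** Since $r_n$ is non-increasing, the condition implies $\sum_\ell2^{-\ell}/r_{2^\ell}<\infty$. For small enough $c>0$ we may therefore take
$$\tau_\ell=c\max\big(r_{2^{\ell+2}}^{-1/2},\,2^{\ell/3}\big).$$
Keep whenever it is allowed, merge otherwise, and let $h=(1,\dots,1)$. The learner is safe by Lemma 2.

Let the labels be i.i.d. from a positive $\pi$. Let $\mu_i$ be the value of $\gamma_i$ when it is created, and put $B_i=\mathbb E\int(1+|u|^2)\,d\mu_i(u)$. If block $i-1$ is balanced, then $\mu_i\le2R_i$. Otherwise we use the bound on $\Gamma_i$. Hoeffding's inequality bounds the probability of an unbalanced block, so for $i\ge1$,
$$B_i\le K4^iw_i+K^{i+1}\exp\Big(-2\big(\tau_{i-1}\min_j\pi_j-\kappa(k+1)\big)_+^2\Big).$$
As $\tau_i\ge c2^{i/3}$, the sequence $B_i$ decays faster than every geometric sequence.

Let $n$ be in block $\ell\ge1$. A component $i<\ell$ that is still in $I$ contributes at most the measure $\mu_i*f_{i,n}*\xi_{i+1}$ to (7). Put
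$$T_i=\frac{a_i}{k+1}\sum_{2^i\le t\le n}\eta_t\ge\frac{a_i\tau_{\ell-1}}{k+1}.$$
With the labels now random, $M_{i,n}-T_i\pi$ is a series of independent centred terms of norm at most $K\eta_t$. Hence $\mathbb E\|Z_{i,n}-T_i\pi\|_1^2\le K$. The measure $\mu_i$ depends only on labels before time $2^i$, so it is independent of $Z_{i,n}$. By (3), component $i$ contributes at most $KB_i/T_i^2$ to $AL_n(\pi)$.

Component $\ell$ and the reserves have expected total mass at most $B_\ell+\sum_{m>\ell}w_m=O(2^{-\ell})$. Since $\tau_{\ell-1}^2\le2^\ell$, we obtain
$$AL_n(\pi)\le\frac K{\tau_{\ell-1}^2}\sum_{i\ge0}\frac{B_i}{a_i^2}+O(2^{-\ell})=O(\tau_{\ell-1}^{-2})=O(r_{2^{\ell+1}})=O(r_n).\qquad\square$$

### Constraints on All Safe Learners

Fix a safe learner without features, a history $H$ and a positive $\pi\in\Delta$. Let $\nu_j=\rho_{H,e_j}-\rho_H$, a signed measure on $\Delta$ of total mass zero. Write $\nu_v=\sum_jv_j\nu_j$ for any vector $v$, and write $\nu(F)$ for $\int F\,d\nu$. For a score $p$ put $z=p-\pi$ and $r=\|z\|$. The vector $z$ lies in $\mathbb T=\{v:|v|=0\}$.

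**Lemma 3.** *For every unit vector $u\in\mathbb T$, the identity*
$$\nu_\pi\{u\cdot z>t\}=-t\,\nu_u\{u\cdot z>t\}$$
*holds for all real $t$ with at most two exceptions, and it holds for $t=0$.*

*Proof.* Let $E=\{p\in\Delta:u\cdot z>t\}$. The rule
$$\phi(p,y)=2+|t|-\big(u\cdot(y-\pi)-t\big)1\{p\in E\}$$
is non-negative and proper. Safety gives $(u\cdot(q-\pi)-t)\,\nu_q(E)\ge0$ for all $q\in\Delta$.

Suppose that the hyperplane $\{q:|q|=1,\ u\cdot(q-\pi)=t\}$ contains a positive vector, as it does for $t=0$. Near that vector, the affine function $q\mapsto\nu_q(E)$ is non-negative on one side of the hyperplane and non-positive on the other. It therefore vanishes on the whole hyperplane, and in particular at $q=\pi+tu$. This is the identity.

If the hyperplane misses $\Delta$, then $E$ is empty or equals $\Delta$, and both sides vanish. Only two values of $t$ remain. □

**Proof of Theorem 3(b), necessity:** It suffices to prove the final assertion of (b). Let $m=k-1\ge2$, and let $u_1,\dots,u_m$ be an orthonormal basis of $\mathbb T$. For a bounded measurable field $F:\Delta\to\mathbb T$, define $\operatorname{tr}(F)=\sum_a\nu_{u_a}(u_a\cdot F)$. Let $\Theta=z/r$ be the direction of the score, with $\Theta=0$ at $z=0$.

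*Step 1: a radial identity.* We claim that every continuous function $g$ satisfies
$$\nu_\pi(g(r))=\operatorname{tr}(F_g),\qquad F_g=z\Big(m\int_0^1g(sr)s^{m-1}ds-g(r)\Big).\tag{8}$$
For constant $g$ both sides vanish. For $i\ge1$, integrating Lemma 3 against $2i\,t^{2i-1}dt$ gives
$$\nu_\pi\big((u\cdot z)^{2i}\big)=-\frac{2i}{2i+1}\,\nu_u\big((u\cdot z)^{2i+1}\big)=-\frac{2i}{2i+1}\operatorname{tr}\big(u\,(u\cdot z)^{2i+1}\big).$$
Average over $u$ uniform on the unit sphere of $\mathbb T$. The averages of $(u\cdot z)^{2i}$ and $u(u\cdot z)^{2i+1}$ are $s_ir^{2i}$ and $s_{i+1}zr^{2i}$, where the spherical moments $s_i$ satisfy $s_{i+1}/s_i=(2i+1)/(2i+m)$. Therefore
$$\nu_\pi(r^{2i})=-\frac{2i}{2i+m}\operatorname{tr}(zr^{2i}),$$
which is (8) for $g(r)=r^{2i}$. Both sides of (8) are linear in $g$ and continuous under uniform convergence on $[0,\sqrt2]$. Polynomials in $r^2$ are dense there, so (8) follows.

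*Step 2: mass moves inwards.* For $t>0$, consider the rule
$$\phi(p,y)=2+\big(t-\Theta\cdot(y-\pi)\big)1\{r>t\}.$$
It is non-negative, and it is proper because $\mathsf s(p,q)\ge2+\min(0,t-\|q-\pi\|)=\mathsf s(q,q)$. Safety at $\pi$ gives $\nu_\pi\{r>t\}\le0$. Hence every non-increasing Lipschitz function $g$ satisfies
$$\nu_\pi(g(r))=\int_0^\infty g'(t)\,\nu_\pi\{r>t\}\,dt\ge0 .$$

Take $g_\varepsilon(r)=1/\max(r,\varepsilon)$. For $\varepsilon'<\varepsilon$, both $g_\varepsilon$ and $g_{\varepsilon'}-g_\varepsilon$ are non-increasing. So $\nu_\pi(g_\varepsilon(r))$ is non-negative and can only increase as $\varepsilon$ decreases. Direct integration gives
$$F_{g_\varepsilon}=\frac{\Theta}{m-1}\big(1-(\varepsilon/r)^{m-1}\big)_+,$$
which tends boundedly to $\Theta/(m-1)$ as $\varepsilon\to0$. By (8),
$$0\le\nu_\pi(g_\varepsilon(r))\le\alpha:=\frac{\operatorname{tr}(\Theta)}{m-1}\qquad\text{for every }\varepsilon>0.\tag{9}$$

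*Step 3: a finite budget.* Let the labels be i.i.d. from $\pi$. Write $\rho_n$ for the score distribution after $n$ labels, and $\alpha_n$ for the value of $\alpha$ at the history preceding label $n$.

The field $\Theta$ is a constant multiple of the spherical average of $u\,1\{u\cdot z>0\}$. Lemma 3 with $t=0$ thus gives $\nu_\pi(\Theta)=0$. Hence $\rho_n(\Theta)$ is a martingale in the unit ball, and its expected squared increments add up to at most 1.

Its $n$-th increment is $B(Y_n-\pi)$, where $Y_n$ is the new label and $B:\mathbb T\to\mathbb T$ is the linear map $v\mapsto\nu_v(\Theta)$. The trace of $B$ is $(m-1)\alpha_n$. Let $\lambda>0$ be the smallest eigenvalue of the label covariance on $\mathbb T$. Given the history,
$$\mathbb E\|B(Y_n-\pi)\|^2\ge\lambda\|B\|_{\mathrm{Frobenius}}^2\ge\lambda(m-1)^2\alpha_n^2/m .$$
Therefore $\sum_n(\mathbb E\alpha_n)^2<\infty$. Put $T_n=1+\sum_{t\le n}\mathbb E\alpha_t$. Hardy's inequality, $\sum_n\big(\frac1n\sum_{t\le n}x_t\big)^2\le4\sum_nx_n^2$, gives $\sum_nT_n^2/n^2<\infty$.

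*Step 4: conclusion.* Since $\rho_0\{\pi\}<1$, there is $\delta>0$ with $\rho_0(\delta g_\delta(r))\le1-2\delta$. Take $\varepsilon=\delta/T_n$. We have $1\{r\le\varepsilon\}\le\varepsilon g_\varepsilon(r)\le\delta g_\delta(r)$. Summing (9) over the first $n$ labels gives
$$\mathbb P(\|A_n-\pi\|\le\varepsilon)\le\rho_0(\varepsilon g_\varepsilon(r))+\varepsilon T_n\le1-\delta .$$
So $AL_n(\pi)\ge\delta^3/T_n^2$, and $\sum_n1/(n^2AL_n(\pi))<\infty$. □

### Two Classes

We now identify a probability vector with its first entry, so that labels are 0 or 1.

**Proof of Theorem 3(a), upper bound:** Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Given $n$ labels, define for $x\in[0,1]$
$$u_t(x)=\begin{cases}(1-x)U_t&t\le n,\ y_t=0,\\1-xU_t&t\le n,\ y_t=1,\\U_t&t>n.\end{cases}$$
For $t\le n$ this function has slope $-U_t$. If $y_t$ is Bernoulli$(q)$, then $u_t(q)$ is uniform on $[0,1]$. Put
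$$D_\ell(x)=2^{-\ell/2}\sum_{t\in\text{block }\ell}\big(u_t(x)-\tfrac12\big),\qquad\beta_\ell=2\sqrt{\log(\ell+2)},$$
$$F_n(x)=\log\frac{1-x}x+\sum_{\ell\ge0}\operatorname{sign}(D_\ell(x))\,\big(|D_\ell(x)|-\beta_\ell\big)_+ .$$
When the inputs in block $\ell$ are independent and uniform, Hoeffding's inequality bounds the $L^2$ norm of its term by $e^{-\beta_\ell^2}=(\ell+2)^{-4}$. So the series converges almost surely. Only finitely many terms depend on $x$, and all are continuous and non-increasing. Hence $F_n$ decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$. The learner outputs its root $A_n$.

*Safety.* Fix the first $n$ labels, and let $y_{n+1}$ be Bernoulli$(q)$. Obtain $F$ from $F_{n+1}$ by replacing $u_{n+1}(x)$ with the uniform variable $u_{n+1}(q)$. Then $F$ has the same distribution as $F_n$. We have $F_{n+1}(x)\ge F(x)$ for $x\le q$, and $F_{n+1}(x)\le F(x)$ for $x\ge q$. So the root of $F_{n+1}$ lies between the root of $F$ and $q$. Safety follows from (1).

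*Rate.* For i.i.d. Bernoulli$(\pi)$ labels, all $u_t(\pi)$ are independent and uniform, so $\mathbb EF_n(\pi)^2$ is bounded in $n$. Let $\ell$ be the last complete block, so that $2^\ell>n/4$. Its term differs from $D_\ell$ by at most $\beta_\ell$, and all other terms are non-increasing. Hence
$$|F_n(\pi)|=|F_n(\pi)-F_n(A_n)|\ge|A_n-\pi|\,2^{-\ell/2}\sum_{t\in\text{block }\ell}U_t-2\beta_\ell .$$
The sum is at least $2^\ell/4$, except with probability at most $e^{-2^\ell/8}$. Thus
$$\mathbb E(A_n-\pi)^2\le16\cdot2^{-\ell}\,\mathbb E\big(|F_n(\pi)|+2\beta_\ell\big)^2+e^{-2^\ell/8}=O\Big(\frac{\log\log n}n\Big).\qquad\square$$

**Proof of Theorem 3(a), lower bound:** Suppose that a safe learner attains $r_n=o((\log\log n)/n)$. Each $AL_n$ is continuous in $\pi$. By Baire's theorem, there are a constant $c$ and an open interval on which $AL_n\le cr_n$ for all $n\ge1$. Fix $\pi$ in this interval, and write $\mathbb P_q$ for the law of i.i.d. Bernoulli$(q)$ labels. By Lemma 3, $M_n=\rho_n\{x>\pi\}$ is a $[0,1]$-valued martingale under $\mathbb P_\pi$.

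Put $n_i=2^{i^2}$ and $\delta_i=10\sqrt{cr_{n_i}}$, and let $i$ be large. The likelihood ratio of $\mathbb P_{\pi\pm\delta_i}$ to $\mathbb P_\pi$ on $n$ labels has second moment
$$\Big(1+\frac{\delta_i^2}{\pi(1-\pi)}\Big)^n .$$
This is $1+o(1)$ for $n=n_{i-1}$, and $i^{o(1)}$ for $n=n_i$.

One of the events $M_{n_{i-1}}\le1/2$ and $M_{n_{i-1}}\ge1/2$ has $\mathbb P_\pi$-probability at least $1/2$. Suppose it is the first; the other case is symmetric, using $\pi-\delta_i$. Its probability under $\mathbb P_{\pi+\delta_i}$ is then at least $1/2-o(1)$. Under that law, Markov's inequality gives $\mathbb E[1-M_{n_i}]\le cr_{n_i}/\delta_i^2=0.01$, and so $M_{n_i}\ge3/4$ with probability at least $0.96$.

The event $E_i=\{|M_{n_i}-M_{n_{i-1}}|\ge1/4\}$ therefore has $\mathbb P_{\pi+\delta_i}(E_i)\ge0.4$. By Cauchy–Schwarz, $\mathbb P_\pi(E_i)\ge i^{-o(1)}$. These probabilities have an infinite sum, which contradicts $\sum_i\mathbb E_\pi(M_{n_i}-M_{n_{i-1}})^2\le1$. □

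### Classification with Features

**Proof of Theorem 4:** For a large number $\lambda$, put $h(x)=\lfloor\lambda f(x)\rfloor+1$ coordinatewise. Refine every partition by the finitely many values of $h$; this does not change $\mathcal G$. Let $N_m=\lceil4^{\beta m}\rceil-1$, with $\beta=1$ if no value is given.

Each instance $x$ holds a list of labels, initially empty. While the length of this list lies in $[N_m,N_{m+1})$, the *active cell* of $x$ is its cell in $\mathcal P_m$. The label of a new training instance is appended if that instance falls in the active cell of $x$. The score of $x$ is obtained by applying Theorem 2 to its list, with offset $h(x)$.

*Safety.* By induction, the active cells form a finite partition, and the members of a cell share their list and offset. Fix $P$. For an active cell $B$ with $P(B)>0$, let $q_B$ be its class distribution and $\ell_B$ its conditional loss. Let $\ell_{B,j}$ be that loss after appending $e_j$. The expected loss after one more instance is
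$$\sum_BP(B)\Big((1-P(B))\,\ell_B+P(B)\sum_jq_{B,j}\,\ell_{B,j}\Big).$$
By Theorem 2, this is at most the current loss $\sum_BP(B)\ell_B$.

*(a)* Coordinatewise, $A_0\ge\lambda S/(\lambda+k+|G|)$, and $\mathbb E|G|\le K$. So log-loss increases by at most $K/\lambda$, and $\mathbb E\|A_0-S\|_1\le K/\lambda$. Brier score is 2-Lipschitz in $\|\cdot\|_1$, so a large $\lambda$ suffices.

*(b)* Let $T_N=\sum_{t\le N}b_t$, which tends to infinity. For almost every $x$, all cells containing $x$ have positive probability, so its list grows indefinitely. The labels $y_1,y_2,\dots$ in this list are independent. The mean $q_t$ of $y_t$ is the class distribution of the cell that is active at length $t-1$. By martingale convergence, $q_t\to V(x)$ for almost every $x$.

Since $\sum_tb_t^2<\infty$, the series $\sum_tb_t(y_t-q_t)$ converges almost surely. Hence $T_N^{-1}\sum_{t\le N}b_ty_t\to V(x)$. Theorem 2 and (3) now give $A_n\to V$ in probability.

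For a proper rule bounded by $c$,
$$0\le\mathsf s(p,q)-\mathsf s(q,q)\le\sum_j\big(\phi(p,e_j)-\phi(q,e_j)\big)(q_j-p_j)\le c\|p-q\|_1 .$$
The score distribution depends on $X$ only through $\mathcal G$, so $\mathbb EL_n\to\mathbb E\phi(V,Y)$.

For log-loss, apply safety to the rule $\phi(p,e_j)=p_j^{-1/2}+\sum_ip_i^{1/2}$, which is proper by the arithmetic–geometric mean inequality. Its initial loss is finite, so $\mathbb E(A_n\cdot Y)^{-1/2}$ is bounded in $n$. Hence $-\log(A_n\cdot Y)$ is uniformly integrable, and again $\mathbb EL_n\to\mathbb E\phi(V,Y)$.

In both cases $L_n-\mathbb E\phi(V,Y)$ is a non-negative supermartingale whose mean tends to zero. It therefore tends to zero almost surely.

*(c)* Here the implied constants may also depend on $D$, $\beta$, $\lambda$ and the Hölder constant. Condition on the test instance $X$ and on all training features. This determines the length $N\le n$ of the list of $X$, and the labels in the list are independent.

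If label $t$ was appended while the active cell belonged to $\mathcal P_m$, then $t\le4^{\beta(m+1)}$. Its conditional mean is therefore within $O(2^{-\beta m})=O(t^{-1/2})$ of $Q(X)$. Both $\sum_tb_tt^{-1/2}$ and $\sum_tb_t^2$ are finite, so Theorem 2 gives $\mathbb E\|h+G-T_NQ(X)\|_1^2=O(1)$. By (3), the conditional mean squared error is
$$O\big(\log^8(n+2)/(N+1)\big),$$
and this bound is trivial for $N=0$.

If $N<N_{m+1}$, then every training instance in the $\mathcal P_m$-cell of $X$ has been appended to its list. That cell then contains at most $N_{m+1}$ of the $n+1$ instances, counting $X$. By exchangeability,
$$\mathbb P(N<N_{m+1})\le\frac{\#\mathcal P_m\,N_{m+1}}{n+1}.$$
Also $N\ge N_m$ implies $N+1\ge4^{\beta m}$. Thus for every integer $M\ge0$,
$$\mathbb E\frac1{N+1}\le4^{-\beta M}+\frac4{n+1}\sum_{m<M}\#\mathcal P_m=O\big(4^{-\beta M}+2^{DM}/n\big).$$
Choosing $2^M$ of order $n^{1/(2\beta+D)}$ completes the proof. □
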